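# Optimal One-Pass Least Squares With Adversarially Ordered Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) fits a $d$-dimensional linear predictor to $n$ independent samples in one pass, stores $O(d)$ numbers, and attains excess risk $O(d/n)$. This guarantee requires a random order. An adversary who only reorders the samples can break SGD, and it has been unknown whether any one-pass method with subquadratic memory can withstand such an adversary.

We answer this question for well-conditioned sub-Gaussian least squares. With $S\le cd^2$ bits of memory, the minimax excess risk under adversarial ordering is
$$\min\Big\{1,\ \frac dS\Big(\Gamma^2+\frac{d^2}{n}\Big)\Big\}$$
up to constants and one factor of $\ln n$. Here $\Gamma$ measures the fluctuations of quadratic forms of the data, and it is a constant for Gaussian data. The upper bound is attained by a new method, sketched gradient tracking. The lower bound applies to every algorithm, and already holds for two Gaussian classes sorted by label.

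## 1. Introduction

Stochastic gradient descent is the standard method for learning from data that are too large to store. For least squares regression, one pass over $n$ independent samples gives the optimal excess risk $O(d/n)$ while keeping only a few vectors in memory [3, 19]. The analysis uses two assumptions: the samples are independent, and their order is unrelated to their values.

The second assumption can fail while the first holds. Data sets are often stored by class or by source, and shuffling them requires additional storage or passes. The order may also be manipulated. Shumailov et al. [24] showed that an attacker who changes nothing but the order can prevent a model from learning. Convergence under adversarial orders has been proved when many epochs are available [9], but these results do not give a consistent estimator after one pass.

Streaming algorithms for worst-case data are insensitive to the order, at the price of quadratic memory. The normal equations take $d^2$ numbers, a random subsample needs at least $d$ rows, and $\Omega(d^2)$ bits are necessary in the worst case [7, 8]. These lower bounds let the adversary choose the data as well as the order. This leaves the following question: *if the samples are independent and only their order is adversarial, what accuracy can one pass achieve with $S$ bits of memory?*

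We formulate this as a minimax problem and solve it up to a factor of $\ln n$, which is the number of bits used to store one number. To our knowledge, neither a subquadratic algorithm nor the dependence of the risk on memory was previously known in this setting. Below quadratic memory, a small excess risk $\eta$ is achievable if and only if, up to constants and this logarithm,
$$S\ \ge\ \frac{\Gamma^2d}{\eta}\qquad\text{and}\qquad nS\ \ge\ \frac{d^3}{\eta}.$$

For Gaussian-like data, nearly linear memory therefore suffices for any fixed accuracy in every order. However, the sample size must then grow from about $d$ to about $d^2$. There is also a floor of order $d/S$ on the minimax risk that no number of samples removes.

The algorithm rests on one property of independent samples. A subset chosen by the adversary can have a badly biased covariance, but the bias is controlled in the Frobenius norm and not only in the operator norm. A small random sketch can correct such a bias. The samples that are currently arriving can then stand in for those that have been discarded.

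### 1.1. Organization

Section 2 defines the model and introduces sketched gradient tracking. Section 3 shows that no tuning of SGD survives reordering, even for Gaussian data, and then proves the guarantee for our method. Section 4 proves the matching lower bound for all algorithms. Section 5 discusses further related work, and Section 6 states what remains open.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The standard basis vectors are $e_j$, and $[n]=\{1,\dots,n\}$. For a random variable $X$, let $\|X\|_{\psi_1}=\inf\{t>0:\mathbb E e^{|X|/t}\le2\}$.

The letters $c,C$ denote positive absolute constants that may change from line to line. A constant $C_\kappa\ge1$ depends only on the conditioning parameter $\kappa$ defined below, and $a\lesssim b$ means $a\le C_\kappa b$.

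## 2. Sketched Gradient Tracking

Let $z=(x,y)\in\mathbb R^d\times\mathbb R$ have distribution $P$. Put $\Omega=\mathbb Ezz^T$ and $\Sigma=\mathbb Exx^T$. The best linear predictor is $\theta^*=\Sigma^{-1}\mathbb Exy$, and the excess risk of $\theta$ is
$$\mathcal E(\theta)=\mathbb E(\langle x,\theta\rangle-y)^2-\mathbb E(\langle x,\theta^*\rangle-y)^2=(\theta-\theta^*)^T\Sigma(\theta-\theta^*).$$
We do not assume that $\mathbb E[y\mid x]$ is linear.

**Definition 1.** For $\Gamma,\kappa\ge1$, the class $\mathcal P(\Gamma,\kappa)$ consists of the distributions that satisfy the following conditions.

- **(A1)** $\mathbb E\exp(\langle z,v\rangle^2)\le2$ for every unit vector $v$, and $\Sigma\succeq I/\kappa$.
- **(A2)** $\|\langle A,zz^T-\Omega\rangle\|_{\psi_1}\le\Gamma\|A\|_F$ for every symmetric matrix $A$.

Condition (A1) fixes the scale. It gives $\|\Omega\|\le1$, and hence $\mathcal E(0)\le1$ and $\|\theta^*\|^2\le\kappa$. It also implies (A2) with $\Gamma=C\sqrt d$, as one sees by diagonalizing $A$.

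The Hanson–Wright inequality gives $\Gamma=O(1)$ for Gaussian vectors, for bounded linear images of vectors with independent centered sub-Gaussian coordinates [21], and for centered vectors with dimension-free convex concentration [1].

An *$S$-bit learner* has a state in $\{0,1\}^S$ and knows $n,d,\Gamma,\kappa$. Its next state is an arbitrary measurable function of its current state, the current sample, the time index and a random seed. Its output $\hat\theta$ is a function of the final state and the seed.

The learner reads $n$ independent samples from $P$ once, in an order given by an *ordering*. This is a possibly random permutation that may depend on $P$ and on all the samples, but not on the learner's seed. We index the samples in the order of arrival.

For comparison, Algorithm 1 describes the usual first-order methods. Its coefficients cover SGD with any preset step sizes, heavy-ball and Nesterov momentum, and any final averaging or extrapolation.

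> **Algorithm 1: Linear first-order method**
>
> **Inputs:** real coefficients $c_{il}$ for $1\le l\le i\le n$.
>
> **Initialize:** $\theta_0=0$.
>
> **For** $i=1,\dots,n$: set $\nabla_i=x_i(\langle x_i,\theta_{i-1}\rangle-y_i)$ and $\theta_i=\sum_{l\le i}c_{il}\nabla_l$.
>
> **Output:** $\theta_n$.

Our method cuts the stream into consecutive blocks $B_0,\dots,B_T$ of geometrically decreasing sizes and ignores a short remainder. Let $R_t=B_0\cup\dots\cup B_t$ and $w_t=|R_t|/n$. Define
$$F_t(\theta)=\frac1n\sum_{i\in R_t}x_i(\langle x_i,\theta\rangle-y_i),\qquad H_t=\frac1n\sum_{i\in R_t}x_ix_i^T,\qquad \hat\Sigma_t=\frac1{|B_t|}\sum_{i\in B_t}x_ix_i^T .$$

The method maintains an estimate $g_t$ of $F_t(\theta_t)$, the gradient over all samples read so far. A step $u$ changes this gradient by $H_tu$, but $H_t$ is too large to store. We instead store $H_tG_t$ for a thin random matrix $G_t$ and split $u$ into two parts. The first part lies in the column space of $G_t$, where $H_t$ is known exactly. On the second part, we replace $H_t$ by $w_t\hat\Sigma_{t+1}$, whose action on a vector can be computed while the next block is read.

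In Algorithm 2, the numbers $r,\varepsilon_0\in(0,1/2)$ are small constants that depend only on $\kappa$.

> **Algorithm 2: Sketched gradient tracking (SGT)**
>
> **Inputs:** $n,d,\Gamma,\kappa$ and a sketch size $k$.
>
> **Parameters:** Let $\varepsilon^2=(\Gamma^2+d^2/n)/k$. If $\varepsilon>\varepsilon_0$, output $0$. Otherwise set
> $$\rho=1-\tfrac1{8\kappa},\qquad T=\min\{t:\rho^t\le\varepsilon^{4/3}\},\qquad n_t=\lfloor r\rho^tn\rfloor,\qquad k_t=\lceil k\rho^{t/4}\rceil .$$
> Block $B_t$ ends when exactly $n_t$ samples are unread.
>
> **Initialize:** Draw $G_t\in\{\pm1\}^{d\times k_t}$ for $0\le t<T$, with independent uniform entries. From the start of the stream, accumulate each sketch $Y_t=H_tG_t$. Read $B_0$, and set $\theta_0=0$ and $g_0=F_0(0)$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Set $u_t=-g_t/2$, $\ \theta_{t+1}=\theta_t+u_t$ and $p_t=G_t^Tu_t/k_t$.
> 2. Read $B_{t+1}$ and set
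> $$g_{t+1}=g_t+Y_tp_t+w_t\hat\Sigma_{t+1}(u_t-G_tp_t)+\frac1n\sum_{i\in B_{t+1}}x_i(\langle x_i,\theta_{t+1}\rangle-y_i).$$
>
> **Output:** the projection $\hat\theta$ of $\theta_T$ onto the ball of radius $\sqrt\kappa$.

To make the state finite, every incoming coordinate is clipped to $[-n,n]$ and rounded to a multiple of $n^{-2}$. All updates are then computed exactly.

**Remark 1.** Updating a gradient estimate with differences computed on new samples is the idea behind SARAH [17] and ROOT-SGD [14]. Those methods need the new samples to be unbiased, which fails here. The sketch makes the correction unbiased over the learner's own randomness, whatever the order.

## 3. Guarantees Under Adversarial Ordering

We begin with an identity for the tracking error over several blocks. It holds for arbitrary data.

**Lemma 2.** Fix the ordered samples. Let $\delta_t=g_t-F_t(\theta_t)$ and $\Delta_t=H_t-w_t\hat\Sigma_{t+1}$. Then
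$$\delta_t=\sum_{l<t}\Delta_l\Big(\frac{G_lG_l^T}{k_l}-I\Big)u_l$$
and, with expectations over the sign matrices,
$$\max_{t\le T}\mathbb E\|\delta_t\|^2\le2\sum_{l<T}\frac{\|\Delta_l\|_F^2}{k_l}\,\mathbb E\|u_l\|^2. \tag{1}$$

*Proof.* We have $\delta_0=0$ and
$$F_{t+1}(\theta_{t+1})=F_t(\theta_t)+H_tu_t+\frac1n\sum_{i\in B_{t+1}}x_i(\langle x_i,\theta_{t+1}\rangle-y_i).$$
Subtracting this from the update for $g_{t+1}$ gives $\delta_{t+1}=\delta_t+\Delta_t(G_tp_t-u_t)$, which proves the identity.

The step $u_l$ depends only on $G_0,\dots,G_{l-1}$, and $\mathbb EG_lG_l^T=k_lI$. The summands are therefore martingale differences. For a uniform sign vector $\sigma$ and fixed $\Delta$ and $u$, expanding the fourth moments gives
$$\mathbb E\|\Delta(\sigma\sigma^T-I)u\|^2=\|\Delta\|_F^2\|u\|^2+\|\Delta u\|^2-2\sum_iu_i^2\|\Delta e_i\|^2\le2\|\Delta\|_F^2\|u\|^2 .$$
Averaging over $k_l$ independent columns divides this bound by $k_l$. Summing over $l$ proves (1). ∎

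### 3.1. Warm-up: First-Order Methods on Gaussian Data

Algorithm 1 retains no information about $H_t$ beyond the gradients it has already seen. This makes it fail in the simplest regression model.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all $n,d$ and all coefficients in Algorithm 1, there are an ordering and a model
$$x\sim N(0,sI),\qquad y=\langle x,\theta^*\rangle+\xi,$$
with $s\in[1,2]$, $\|\theta^*\|\le1$ and independent noise $\xi\sim N(0,1)$, such that $\mathbb E\,\mathcal E(\theta_n)\ge c$.

*Proof.* Let $b>0$ be a small absolute constant. Consider the two models with $s\in\{1,1+b\}$ and $\theta^*=(b/s)e_1$. Write the first coordinate of $x$ as $x^{(1)}=\sqrt s\,h$, where $h$ is standard normal. Let $\psi(h)=1$ if $|h|$ exceeds its median and $\psi(h)=-1$ otherwise. Put $\mu_1=\mathbb E\psi(h)h^2>0$ and $\mu_2=\mathbb E|h\xi|>0$, and define
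$$\varphi(h,\xi)=\frac{1/s-1}{\mu_1}\,\psi(h)+\frac{b(2s-1)}{s^{3/2}\mu_2}\operatorname{sign}(h\xi).$$
Then $\mathbb E\varphi=0$, and $|\varphi|\le1$ if $b$ is small.

The adversary independently assigns each sample to a late group with probability $(1+\varphi)/2$, and to an early group otherwise. It presents the early group first and keeps the original order within each group. The assignments are fair coin flips in both models. Conditionally on them, the samples are independent, with density $1-\varphi$ (early) or $1+\varphi$ (late) relative to $P$. Direct computation gives
$$\big(\mathbb E(x^{(1)})^2,\ \mathbb Ex^{(1)}y\big)=\begin{cases}(2s-1,\ 0)&\text{in the early group},\\(1,\ 2b)&\text{in the late group}.\end{cases}$$

The other coordinates of $x$ remain centered and independent of $(h,\xi)$. Hence, conditionally on the assignments,
$$\mathbb E\nabla_i^{(1)}=\mathbb E(x_i^{(1)})^2\cdot\mathbb E\theta^{(1)}_{i-1}-\mathbb Ex_i^{(1)}y_i .$$
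By induction, $\mathbb E\nabla_i^{(1)}$ and $\mathbb E\theta_i^{(1)}$ vanish throughout the early group. In the late group the recursion does not depend on $s$. Thus $\mathbb E\theta_n^{(1)}$ is the same in both models, while the two targets differ by $b^2/(1+b)$. Jensen's inequality completes the proof. ∎

### 3.2. Sub-Gaussian Data in Any Order

**Theorem 4.** Let $2\le d\le n\le e^d$ and $1\le k\le d$. SGT uses at most $C_\kappa dk\ln n$ bits, including its random bits. For every $P\in\mathcal P(\Gamma,\kappa)$ and every ordering,
$$\mathbb E\,\mathcal E(\hat\theta)\le C_\kappa\min\Big\{1,\ \frac{\Gamma^2+d^2/n}{k}\Big\}.$$

**Remark 2.** After rescaling by an absolute constant, the models in Theorem 3 belong to $\mathcal P(\Gamma,\kappa)$ with absolute constants $\Gamma$ and $\kappa$. For $d^2\le n\le e^d$, SGT has risk $O(1/k)$ on them while storing $O(k)$ vectors.

The proof treats the sweep through a block as one gradient step. It controls the error by a bound on cross terms that holds for all permutations at once, as Jeong and Needell [12] do for Kaczmarz sweeps. The particular bound needed here follows from the decoupling argument of Bourgain [5] and Adamczak et al. [2], which we give in full.

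*Proof of Theorem 4.* If $\varepsilon>\varepsilon_0$, the claim follows from $\mathcal E(0)\le1$. Assume that $\varepsilon\le\varepsilon_0$. Since $k\le d$ and $\Gamma\ge1$,
$$d/n\le\varepsilon^2\qquad\text{and}\qquad 1/d\le1/k\le\varepsilon^2. \tag{2}$$
Let $X_i=z_iz_i^T-\Omega$ and $D_I=\sum_{i\in I}X_i$. Put $\lambda_m=\ln(en/m)$.

**Lemma 5.** With probability at least $1-Ce^{-d}$, we have $\max_i\|z_i\|^2\le Cd$ and $\|D_{[n]}\|\le C\sqrt{nd}$, and every $I\subset[n]$ of size $m\ge d$ satisfies
$$\|D_I\|\le Cm\lambda_m,\qquad \|D_I\|_F\le C\big(\Gamma m\lambda_m+d\sqrt m\big).$$

*Proof of Lemma 5.* The statement is invariant under permutations, so we may take the samples in their original, independent order. There are at most $e^{m\lambda_m}$ sets of size at most $m$.

By (A1), Bernstein's inequality and a $1/4$-net of the sphere [25, Sections 2.8 and 4.4], each fixed set $I$ satisfies
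$$\|D_I\|\le C\big(\sqrt{|I|(d+t)}+d+t\big)$$
with probability at least $1-2e^{-t}$. Apply this with $t=2d$ to $[n]$ and to the $n\le e^d$ singletons. Apply it with $t=3m\lambda_m$ to the sets of size $m\ge d$. A union bound gives every claim except the Frobenius bound.

Fix $m\ge d$ and disjoint sets $I,J$ of size at most $m$. Condition on $D_J\neq0$ and apply (A2) with $A=D_J/\|D_J\|_F$. By independence, $\mathbb E[\exp(\langle A,D_I\rangle/\Gamma)\mid D_J]\le2^m$. Therefore
$$\langle D_I,D_J\rangle\le5\Gamma m\lambda_m\|D_J\|_F \tag{3}$$
except with probability $e^{-4m\lambda_m}$. There are at most $e^{2m\lambda_m}$ pairs $(I,J)$. So (3) holds for all of them and all $m\ge d$, except with probability $Ce^{-d}$.

Let $Q=\max_{|I|\le m}\|D_I\|_F$. For $|I|\le m$, averaging over all splits of $I$ gives
$$\sum_{i\ne l\in I}\langle X_i,X_l\rangle=\frac{4}{2^{|I|}}\sum_{J\subset I}\langle D_{I\setminus J},D_J\rangle\le20\,\Gamma m\lambda_mQ .$$
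The diagonal terms satisfy $\|X_i\|_F\le\|z_i\|^2+\sqrt{d+1}\le Cd$. Hence $Q^2\le Cmd^2+20\Gamma m\lambda_mQ$, which gives the Frobenius bound. ∎

We return to the theorem. On the event of Lemma 5, no coordinate is clipped, by (2) and the smallness of $\varepsilon_0$. Rounding changes each $X_i$ by at most $Cd/n^2$ in Frobenius norm, and each $D_I$ by at most $C$. The lemma thus holds for the rounded samples with larger constants. Fix such samples and an arbitrary order. Until Step 3 is complete, expectations are over the sign matrices only.

**Step 1: the blocks.** For $t\le T$, the definition of $T$ and (2) give
$$\rho^tn\ge\rho\,\varepsilon^{4/3}n\ge\rho\,\varepsilon^{-2/3}d .$$
Take $\varepsilon_0$ small in terms of $r$ and $\kappa$. Then $n_t$ for $t\le T$, and $|B_{t+1}|$ for $t<T$, are at least $d$ and are $\gtrsim\rho^tn$. Also $|R_t|\ge n/2\ge d$.

Writing $D_{R_t}=D_{[n]}-D_{[n]\setminus R_t}$ and applying Lemma 5, we obtain
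$$\frac{\|D_{R_t}\|}{n}\le C\varepsilon+Cr\rho^t\ln\frac{e}{r\rho^t}. \tag{4}$$
The matrix $H_t-w_t\Sigma$ is a submatrix of $D_{R_t}/n$, and $1-w_t\le r$. We can therefore choose $r$, and then $\varepsilon_0$, so that $\|H_t-\Sigma\|\le1/(2\kappa)$. This gives
$$\|I-H_t/2\|\le1-\frac1{4\kappa}\le\rho^2. \tag{5}$$

Let $v=(\theta^*,-1)$. The first $d$ coordinates of $\Omega v$ vanish, so $F_t(\theta^*)$ consists of the first $d$ coordinates of $D_{R_t}v/n$. By (4),
$$\|F_t(\theta^*)\|\lesssim\varepsilon+(1+t)\rho^t. \tag{6}$$

Finally, $\Delta_t$ is a submatrix of $D_{R_t}/n-w_tD_{B_{t+1}}/|B_{t+1}|$. The Frobenius bound in Lemma 5 yields
$$\|\Delta_t\|_F^2\lesssim(1+t)^2\Gamma^2+\frac{d^2}{\rho^tn}\le(1+t)^2\rho^{-t}k\varepsilon^2 .$$
Since $k_t\ge k\rho^{t/4}$ and $(1+t)^2\lesssim\rho^{-t/8}$,
$$\frac{\|\Delta_t\|_F^2}{k_t}\lesssim\varepsilon^2\rho^{-11t/8}. \tag{7}$$

**Step 2: the iterates.** Put $q_t=(\mathbb E\|\theta_t-\theta^*\|^2)^{1/2}$ and $s=\max_{t\le T}(\mathbb E\|\delta_t\|^2)^{1/2}$. These are finite because the sign matrices take finitely many values. The update satisfies
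$$\theta_{t+1}-\theta^*=(I-H_t/2)(\theta_t-\theta^*)-\tfrac12\big(F_t(\theta^*)+\delta_t\big).$$
By (5) and (6), $q_{t+1}\le\rho^2q_t+C_\kappa\big(\varepsilon+(1+t)\rho^t\big)+s$. Unrolling from $q_0\le\sqrt\kappa$ gives
$$q_t\lesssim(1+t)\rho^t+\varepsilon+s. \tag{8}$$
Since $u_t=\theta_{t+1}-\theta_t$, it follows that $\mathbb E\|u_t\|^2\lesssim(1+t)^2\rho^{2t}+\varepsilon^2+s^2$.

**Step 3: the tracking error.** Substitute this bound and (7) into (1). Using $\rho^T\ge\rho\,\varepsilon^{4/3}$, we get
$$s^2\lesssim\varepsilon^2\sum_{t\ge0}(1+t)^2\rho^{5t/8}+\varepsilon^2\rho^{-11T/8}(\varepsilon^2+s^2)\lesssim\varepsilon^2+\varepsilon^{1/6}(\varepsilon^2+s^2).$$
The implied constant does not depend on $\varepsilon_0$. For small $\varepsilon_0$, the $s^2$ term on the right can be absorbed into the left side, so $s\lesssim\varepsilon$. Also $(1+T)\rho^T\lesssim\rho^{3T/4}\le\varepsilon$. Hence (8) gives $q_T\lesssim\varepsilon$.

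The final projection does not increase the distance to $\theta^*$, so the conditional risk is $\lesssim\varepsilon^2$. Outside the event of Lemma 5 the risk is at most $4\kappa$. That event's complement contributes $\lesssim e^{-d}\le\varepsilon^2$, by (2). This proves the risk bound.

**Step 4: memory.** By (2), $T\lesssim\ln(2k)$, and so $\sum_{t<T}k_t\lesssim k$. The entries of $n^5Y_t$ are integers of size $n^{O(1)}$. All sketches and sign matrices therefore take $\lesssim dk\ln n$ bits.

Each iteration applies to $(\theta_t,g_t)$ an affine map whose coefficients have numerators and a common denominator of size $n^{O(1)}$. Consequently the entries of $\theta_t$, $g_t$ and the working vectors need $O((1+T)\ln n)$ bits. Only a constant number of these vectors are held at a time, so they also take $\lesssim dk\ln n$ bits. ∎

## 4. Optimality of the Memory Bound

The example in Theorem 3 can be defeated by adapting the step size to the data. In high dimension, no device of this kind improves on SGT by more than a logarithmic factor.

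**Theorem 6.** There are absolute constants $c,c_0,\Gamma_0,d_0>0$ such that the following holds. Let $\Gamma\ge\Gamma_0$, $\kappa\ge256$, $n\ge d\ge d_0$ and $1\le S\le c_0d^2$. For every $S$-bit learner there is a distribution $P\in\mathcal P(\Gamma,\kappa)$ such that, when the samples are sorted by label,
$$\mathbb E\,\mathcal E(\hat\theta)\ge c\min\Big\{1,\ \frac dS\Big(\Gamma^2+\frac{d^2}n\Big)\Big\}.$$
Under $P$, the label takes two values and $x$ is Gaussian given the label.

The theorem covers adaptive step sizes, preconditioners, shuffle buffers and replay buffers, provided they fit in $S$ bits. Together with Theorem 4, it determines the minimax risk
$$\mathcal R=\inf_{S\text{-bit learners}}\ \sup_{P\in\mathcal P(\Gamma,\kappa)}\ \sup_{\text{orderings}}\ \mathbb E\,\mathcal E(\hat\theta).$$

**Corollary 7.** Under the assumptions of Theorem 6,
$$c\min\Big\{1,\frac dS\Big(\Gamma^2+\frac{d^2}n\Big)\Big\}\ \le\ \mathcal R\ \le\ C_\kappa\min\Big\{1,\frac{d\ln n}S\Big(\Gamma^2+\frac{d^2}n\Big)\Big\}.$$

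*Proof of Corollary 7.* The lower bound is Theorem 6. For the upper bound, let $k=\lfloor S/(C_\kappa d\ln n)\rfloor$, with the memory constant from Theorem 4. If $k=0$, output zero. Otherwise $S\le d^2$ implies $k\le d$ and $n\le e^d$, and Theorem 4 applies. ∎

In the hard instance, the optimal predictor depends on one column of a matrix that determines the covariance of the first class. The learner finds out which column matters only when the second class arrives.

*Proof of Theorem 6.* Fix a learner, and let $\mathcal R_0$ be its worst expected risk over the distributions described in the theorem. Samples with equal labels are kept in their original order. Put $q=\lfloor d/2\rfloor$. If $d$ is odd, we append an independent standard normal feature, on which $\theta^*$ vanishes.

**Step 1: a random instance.** For a small absolute constant $c_1\le1/6$, set
$$\tau=\frac1{6\sqrt q},\qquad \nu=\frac{c_1\min\{\Gamma,\sqrt d\}}d .$$
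Let $V$ and $Z$ be independent $q\times q$ matrices with independent $N(0,\tau^2)$ and $N(0,1)$ entries, respectively. Let $j$ be independent and uniform on $[q]$. Define
$$w=Ve_j,\qquad V_0=V+\nu Z,\qquad V_1=V-we_j^T,\qquad W=V_0-V_1=we_j^T+\nu Z .$$
A sample has a uniform label $y\in\{0,1\}$ and features $x=(a,b)$, where
$$a\sim N(ye_j,I_q),\qquad b=V_ya+\zeta,$$
with independent $\zeta\sim N(0,I_q)$. The learner receives $(x,y)/8$. This rescaling does not change $\theta^*$.

Let $\mathcal G$ be the event that $\|V\|\le1/2$ and $\|Z\|\le3\sqrt q$. The standard bound on the norm of a Gaussian matrix gives $\mathbb P(\mathcal G^c)\le2e^{-q/2}$. On $\mathcal G$, each of $\|V_0\|,\|V_1\|,\|W\|,\|w\|$ is at most $1$, and $\|W\|_F\le1/2+3\nu q$.

We check that the instance belongs to the class on $\mathcal G$. For a $q\times q$ matrix $U$, put
$$L_U=\begin{pmatrix}I&0\\U&I\end{pmatrix}.$$
If $\|U\|\le1$, then $\|L_U\|\le2$ and $\|L_U^{-1}\|\le2$. Since $V_1e_j=0$, the features given $y$ are Gaussian with mean $(ye_j,0)$ and covariance $L_{V_y}L_{V_y}^T$. This covariance lies between $I/4$ and $4I$.

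After rescaling, $\Sigma\succeq I/256$. Given the label, the square of any one-dimensional marginal of $z$ is at most $1/16+h^2/8$ for a standard normal $h$. This proves (A1).

Let $\Omega_0,\Omega_1$ be the second-moment matrices of the two rescaled classes. Then
$$\|\Omega_0-\Omega_1\|_F\le\frac{4\|W\|_F+2}{64}\le1+c_1\Gamma .$$
For $\|A\|_F\le1$, split $\langle A,zz^T-\Omega\rangle$ into $\langle A,zz^T-\Omega_y\rangle$ and $\langle A,\Omega_y-\Omega\rangle$. Given the label, the first term is a centered Gaussian quadratic form plus a Gaussian linear term. Its $\psi_1$ norm is at most $C$ by the Hanson–Wright inequality. The second term is bounded by $(1+c_1\Gamma)/2$. The total $\psi_1$ norm is at most $C+c_1\Gamma\le\Gamma$ when $\Gamma_0$ is large, which proves (A2).

**Step 2: a good predictor reveals $w$.** Write $\theta=(\alpha,\beta)$ and $\phi=(\gamma,\beta)$, where $\gamma=\alpha+V_1^T\beta$. Note that $\gamma_j=\alpha_j$. Before rescaling, twice the expected squared loss equals
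$$\|\gamma+W^T\beta\|^2+\|\gamma\|^2+(\gamma_j-1)^2+2\|\beta\|^2 .$$
With $\bar e=(e_j,0)$, its minimizer is
$$\phi=N_W^{-1}\bar e,\qquad N_W=L_WL_W^T+I+\bar e\bar e^T\succeq I.$$

If $W$ is replaced by $we_j^T$, the optimality conditions give $3\gamma_j=1-\langle w,\beta\rangle$ and $2\beta=-(\gamma_j+\langle w,\beta\rangle)w$. Their solution has $\beta=-f(w)$, where
$$f(w)=\frac{w}{6+2\|w\|^2}.$$
On $\mathcal G$ we have $\|N_W-N_{we_j^T}\|\le4\nu\|Z\|$. Both inverses have norm at most $1$, so the second component $\beta^*$ of $\theta^*$ satisfies $\|\beta^*+f(w)\|\le12\nu\sqrt q$.

On the unit ball, the Jacobian of $f$ is symmetric with all eigenvalues at least $1/16$. Hence $\|f(w)-f(w')\|\ge\|w-w'\|/16$ there. Given the output $\hat\theta=(\hat\alpha,\hat\beta)$, let $\hat w$ minimize $\|\hat\beta+f(\cdot)\|$ over the unit ball. On $\mathcal G$,
$$\|\hat w-w\|\le32\|\hat\beta+f(w)\|\le32\big(\|\hat\theta-\theta^*\|+12\nu\sqrt q\big).$$
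On $\mathcal G^c$ we use $\|\hat w\|\le1$, $\mathbb E\|w\|^4\le C$ and the Cauchy–Schwarz inequality. Altogether,
$$\mathbb E\|\hat w-w\|^2\le C\big(\mathcal R_0+\nu^2d+e^{-q/4}\big). \tag{9}$$

**Step 3: the information in the memory.** We use the following bound of Barnes, Han and Özgür [4], and include its short proof.

**Lemma 8.** Let $X$ be Gaussian with a fixed nonsingular covariance and a mean that is linear in a parameter $V$. Suppose that its score $\sigma=\nabla_V\ln p(X\mid V)$ has covariance at most $\Lambda I$. If $M$ is a function of $X$ with at most $2^S$ values, then for every $V$,
$$\mathbb E\|\nabla_V\ln p(M\mid V)\|^2\le2\Lambda S .$$

*Proof of Lemma 8.* Let $p_m=p(m\mid V)>0$. Differentiating under the integral gives $\nabla_V\ln p_m=\mathbb E[\sigma\mid M=m]$. Call this vector $\mu_m$. Since $\sigma$ is a centered Gaussian, Jensen's inequality shows that every vector $h$ satisfies
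$$e^{\langle h,\mu_m\rangle}\le\mathbb E[e^{\langle h,\sigma\rangle}\mid M=m]\le e^{\Lambda\|h\|^2/2}/p_m .$$
Taking $h=\mu_m/\Lambda$ gives $\|\mu_m\|^2\le2\Lambda\ln(1/p_m)$. Average over $m$ and use that the entropy of $M$ is at most $S$. ∎

Let $M$ be the learner's state after the last sample with label $0$. Let $\omega$ collect the seed, the labels, any appended features, and the matrix $\mathbf A$ whose rows are the $a$-vectors of the samples with label $0$. Then $\omega$ is independent of $(V,Z,j)$.

Condition on $(\omega,V)$ and integrate out $Z$. The state $M$ is a function of the matrix whose rows are the corresponding $b$-vectors. The columns of that matrix are independent, and the $i$-th has law
$$N(\mathbf Av_i,\ I+\nu^2\mathbf A\mathbf A^T),$$
where $v_i^T$ is the $i$-th row of $V$. In particular, the conditional law $p_\omega(\cdot\mid V)$ of $M$ does not depend on $j$.

The score for $v_i$ has covariance
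$$\mathbf A^T(I+\nu^2\mathbf A\mathbf A^T)^{-1}\mathbf A\preceq\min\{\|\mathbf A\|^2,\nu^{-2}\}\,I .$$
Also $\mathbb E\|\mathbf A\|^2\le Cn$, because $n\ge d$. Define
$$J_{il}=\mathbb E\big(\partial_{V_{il}}\ln p_\omega(M\mid V)\big)^2,\qquad \Lambda=\min\{Cn,\nu^{-2}\}.$$
Applying Lemma 8 for each $\omega$ and averaging gives
$$\sum_{i,l}J_{il}\le2\Lambda S. \tag{10}$$

**Step 4: the estimation error.** We use the argument behind the van Trees inequality [11]. Fix $j$. The samples with label $1$ are generated from $V_1$ and independent noise. Thus $\hat w$ depends on the $j$-th column of $V$ only through $M$.

Let $\pi$ be the density of $V$, and put $U_{ij}=\partial_{V_{ij}}\ln\big(\pi(V)p_\omega(M\mid V)\big)$. Since $\hat w$ is bounded, integration by parts in $V_{ij}$ gives
$$\mathbb E\big[(\hat w_i-V_{ij})U_{ij}\mid j\big]=1 .$$
The score of $M$ has conditional mean zero given $(\omega,V)$, so $\mathbb E[U_{ij}^2\mid j]=\tau^{-2}+J_{ij}$. The Cauchy–Schwarz inequality yields
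$$\mathbb E\big[(\hat w_i-V_{ij})^2\mid j\big]\ge\frac1{\tau^{-2}+J_{ij}}.$$
Sum over $i$ and average over $j$. By convexity and (10),
$$\mathbb E\|\hat w-w\|^2\ge\frac q{\tau^{-2}+2\Lambda S/q^2}\ge c\mu,\qquad\text{where }\ \mu=\min\Big\{1,\frac{d^3}{\Lambda S}\Big\}. \tag{11}$$

It remains to compare (9) and (11). Their constants do not depend on $c_0$ or $c_1$. We have $\nu^2d\le c_1^2$ and $d^3/(\Lambda S)\ge\nu^2d/c_0$, so $\nu^2d\le\max\{c_0,c_1^2\}\mu$. For $d\ge d_0$ we also have $e^{-q/4}\le c_1^2/d\le\nu^2d$. Choosing $c_0$ and $c_1$ small, and then $d_0$ large, gives $\mathcal R_0\ge c\mu$.

Finally, $1/\Lambda\ge c(1/n+\nu^2)$, and therefore
$$\mu\ge c\min\Big\{1,\ \frac dS\Big(\min\{\Gamma^2,d\}+\frac{d^2}n\Big)\Big\}.$$
If $\Gamma^2\ge d$, the outer minimum equals $1$ because $S\le d^2$. We may thus replace $\min\{\Gamma^2,d\}$ by $\Gamma^2$, which proves the theorem. ∎

## 5. Additional Related Work

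Memory lower bounds for regression with independent samples in random order concern the number of samples needed for very high precision [18, 23]. In that model, linear memory and $O(d)$ samples suffice for constant accuracy. Corollary 7 shows that an adversarial order raises this sample size by a factor of nearly $d$. Recent analyses of shuffled SGD [10, 16] also assume randomly drawn orders.

For worst-case streams, Price and Xun [20] estimate the top eigenvector in nearly linear space when the ratio of the two largest eigenvalues is polylogarithmically large. Kacham and Woodruff [13] study worst-case rows in random order. Our model reverses the latter one, since the rows are random and the order is worst-case. Our covariance matrices also have no spectral decay. The sketch works because it only has to correct a *difference* of covariance matrices.

Using the Hessian of one part of the data in place of another is familiar from distributed optimization [22]. There the parts are random, and their Hessians are close in operator norm. An adversarial split destroys this closeness, but preserves the Frobenius bound of Lemma 5.

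Chen, Papadimitriou and Peng [6] prove memory lower bounds for continual learning in a PAC model. Theorem 6 can be read as a quantitative bound of this kind for learning two Gaussian classes one after the other.

## 6. Conclusions

We have determined, up to one logarithmic factor, the minimax risk of one-pass least squares with subquadratic memory when independent samples arrive in an adversarial order. Sketched gradient tracking attains this risk, and sorting by label is already a worst-case order.

The constants in the upper bound depend on $\kappa$, and we have not optimized this dependence. We also leave open the range between $c_0d^2$ bits and the $Cd^2\ln n$ bits that hold the normal equations. Finally, the lower bound for all learners uses two Gaussian classes. For the smaller family in which $(x,y)$ is jointly Gaussian, Theorems 3 and 4 show that linear first-order methods fail and that SGT succeeds, but they do not determine the minimax risk.
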